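# Convergence Factor of ADMM for Strictly Convex QCQP: A Short Proof by an Energy Identity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Nguyen's convergence theorem for the Alternating Direction Method of Multipliers (ADMM) on quadratically constrained quadratic programs (QCQPs). The cost is strictly convex, and the constraints are possibly degenerate ellipsoids with a common interior point. The theorem states that if the stacked constraint factors have full row rank, then each iteration reduces the squared primal–dual error by an explicit factor $\lambda<1$. We obtain it from one identity, checked by expanding a square, and from the monotonicity of a projection. No Schur complement, diagonalization, or general convergence theorem for ADMM is used. The inequality obtained is stronger than the original, since it also bounds the error in the decision variable with the same $\lambda$. Under the same rank condition, the scalar penalty that minimizes $\lambda$ follows in a few lines. We also shorten the convergence proof of the adaptive penalty rule for a single constraint.**

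***Index Terms*—ADMM, linear convergence, parameter selection, quadratic constraints.**

## I. Introduction

The alternating direction method of multipliers (ADMM) replaces a constrained problem by a sequence of easier ones [1]. For a quadratic cost and ellipsoidal constraints, as found in model predictive control, an iteration consists of one linear solve and a few projections onto balls. The number of iterations depends on the penalty parameters, so an explicit convergence factor is useful for choosing them.

For quadratic programs with a constraint matrix of full row rank, Ghadimi et al. [4] computed such a factor and the scalar penalty that minimizes it. Smooth strongly convex costs were treated, under rank conditions, in [3], [5], and [8]. Nguyen [7] considered strictly convex QCQPs with one penalty per constraint, again under a full row rank condition. His main result [7, Th. 2] is that the squared Euclidean error of the auxiliary and scaled dual variables decreases at each iteration by a factor $\lambda<1$. The common penalty that minimizes $\lambda$ is given in [7, Th. 3].

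The proof in [7] first locates the spectrum of a matrix $R$ by two Schur complements. It then bounds a cross term in a norm weighted by $R-R^2$. The shortest alternative known to us is due to Zaupa and Johansson [9, Th. 4.2]. It is written for box constraints but carries over to the QCQP, and it replaces the cross-term bound by a diagonalization and a computation of singular values.

In this article, we show that neither device is needed. Both proofs estimate the linear half of the iteration after eliminating the decision variable $x$. If the error in $x$ is kept, this half satisfies an exact identity, which is a difference of two squares. The factor $\lambda$ is read directly from it. The location of the spectrum of $R$ becomes a consequence of the identity, and the final inequality gains a nonnegative term on its left side.

Section II sets up the problem and the iteration. Section III contains the identity, the main results, and a comparison with earlier proofs. Section IV treats the adaptive rule for one constraint. Section V gives an example, and Section VI concludes.

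*Notations:* $P\succ0$ ($P\succeq0$) means that $P$ is symmetric and positive definite (semidefinite). We write $\|x\|^2=x^Tx$ and $\|x\|_P^2=x^TPx$. The identity matrix is $I$, and $\overline{1,m}=\{1,\ldots,m\}$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider the QCQP

$$\min_{x\in\mathbb R^n}\ \tfrac12x^THx+f^Tx \tag{1}$$

$$\text{s.t. }(x+b_i)^TQ_i(x+b_i)\le1,\quad i=\overline{1,m}. \tag{2}$$

As in [7], the standing assumptions are that $H\succ0$, that $Q_i\succeq0$, and that (2) is strictly feasible. Constraints with $Q_i=0$ are vacuous and are dropped. The cost is coercive and strictly convex, so there is a unique solution $x^*$.

By the KKT theorem [2, Sec. 5.5.3], a feasible $x$ equals $x^*$ if and only if there are multipliers $\theta_i\ge0$ such that

$$Hx+f+\sum_{i=1}^m\theta_iQ_i(x+b_i)=0 \tag{3}$$

and $\theta_i=0$ whenever the $i$th inequality in (2) is strict.

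Write $Q_i=L_i^TL_i$, where $L_i\in\mathbb R^{l_i\times n}$ and $l_i=\operatorname{rank}Q_i$. Let $l=l_1+\dots+l_m$. For penalties $\rho_i>0$, define

$$L=\begin{bmatrix}L_1\\ \vdots\\ L_m\end{bmatrix},\quad A=\begin{bmatrix}\sqrt{\rho_1}L_1\\ \vdots\\ \sqrt{\rho_m}L_m\end{bmatrix},\quad c=\begin{bmatrix}\sqrt{\rho_1}L_1b_1\\ \vdots\\ \sqrt{\rho_m}L_mb_m\end{bmatrix}. \tag{4}$$

Then (2) reads $Ax+c\in Z$, where $Z$ is the product of the balls $\{z_i\in\mathbb R^{l_i}:\|z_i\|^2\le\rho_i\}$. Set

$$H_q=H+A^TA,\qquad R=AH_q^{-1}A^T. \tag{5}$$

Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest eigenvalues of the symmetric matrix $R$. The factor of [7] is

$$\lambda=\max\{1-\underline\lambda,\ \bar\lambda\}. \tag{6}$$

In other words, $\lambda$ is the least number such that $R\preceq\lambda I$ and $I-R\preceq\lambda I$.

### B. Alternating Direction Method of Multipliers

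One ADMM step sends a state $(z,u)\in\mathbb R^l\times\mathbb R^l$ to $(z^+,u^+)$ by

$$x^+=H_q^{-1}\left(A^T(z-u-c)-f\right), \tag{7}$$

$$v^+=Ax^++c+u, \tag{8}$$

$$z^+=\Pi(v^+),\qquad u^+=v^+-z^+. \tag{9}$$

Here $\Pi$ is the projection onto $Z$. It leaves a block $v_i$ unchanged if $\|v_i\|^2\le\rho_i$, and rescales it to length $\sqrt{\rho_i}$ otherwise. These are the updates (63) and (66)–(68) that define Algorithm 3 of [7], written in the scaled dual variable $u$. Repeating them from $(z(0),u(0))$ generates $x(k),v(k),z(k),u(k)$ for $k\ge1$.

When the step is applied to two states, $\Delta$ denotes the difference of corresponding quantities. The next two facts are standard, and we include their proofs for completeness.

**Lemma 1:** For any two states, $(\Delta u^+)^T\Delta z^+\ge0$.

*Proof:* Either $u_i^+=0$, or $u_i^+$ is a positive multiple of $z_i^+$ and $\|z_i^+\|^2=\rho_i$. By the Cauchy–Schwarz inequality, $(u^+)^T(z^+-p)\ge0$ for every $p\in Z$. Write this for each state, with $p$ the vector $z^+$ of the other state, and add. □

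**Lemma 2:** Let $\theta$ be a vector of KKT multipliers at $x^*$. Put $z^*=Ax^*+c$ and $u_i^*=(\theta_i/\rho_i)z_i^*$. The step from $(z^*,u^*)$ returns $(x^+,z^+,u^+)=(x^*,z^*,u^*)$.

*Proof:* Equation (3) reads $Hx^*+f+A^Tu^*=0$. Hence (7) gives $x^+=x^*$, and (8) gives $v_i^+=(1+\theta_i/\rho_i)z_i^*$. Since $z^*\in Z$, and each block has $\theta_i=0$ or $\|z_i^*\|^2=\rho_i$, we get $\Pi(v^+)=z^*$. Thus $u^+=u^*$. □

## III. Fixed Penalty Parameters

### A. Energy Identity and Convergence Factor

**Proposition 1:** For any two states,

$$\|\Delta x^+\|_H^2+\|\Delta v^+\|^2=\Delta z^TR\,\Delta z+\Delta u^T(I-R)\Delta u. \tag{10}$$

*Proof:* By (7) and (8), $H_q\Delta x^+=A^T(\Delta z-\Delta u)$ and $\Delta v^+=A\Delta x^++\Delta u$. The left side of (10) is therefore

$$\begin{aligned}
\|\Delta x^+\|_{H_q}^2+2\Delta u^TA\Delta x^++\|\Delta u\|^2
&=(\Delta z+\Delta u)^TA\Delta x^++\|\Delta u\|^2\\
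&=(\Delta z+\Delta u)^TR(\Delta z-\Delta u)+\|\Delta u\|^2.
\end{aligned}$$

The mixed terms cancel because $R$ is symmetric. □

**Proposition 2:** For any two states,

$$\|\Delta x^+\|_H^2+\|\Delta z^+\|^2+\|\Delta u^+\|^2\le\lambda\left(\|\Delta z\|^2+\|\Delta u\|^2\right). \tag{11}$$

*Proof:* Since $\Delta v^+=\Delta z^++\Delta u^+$, Lemma 1 gives $\|\Delta z^+\|^2+\|\Delta u^+\|^2\le\|\Delta v^+\|^2$. Now apply (10) and the definition of $\lambda$. □

With $(z^*,u^*)$ as in Lemma 2, define

$$E(k)=\|z(k)-z^*\|^2+\|u(k)-u^*\|^2.$$

The main result follows.

**Theorem 1:** Under the standing assumptions, for any $\rho_1,\ldots,\rho_m>0$, any initial state, and all $k\ge0$,

$$\|x(k+1)-x^*\|_H^2+E(k+1)\le\lambda E(k). \tag{12}$$

1) If $L$ has full row rank, then $0<\lambda<1$. The fixed point $(z^*,u^*)$ is unique, and $(z(k),u(k))$ converges to it $Q$-linearly with factor at most $\sqrt\lambda$.
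2) Otherwise, $\lambda=1$ and $\sum_{k\ge1}\|x(k)-x^*\|_H^2\le E(0)$.

In both cases, $x(k)\to x^*$.

*Proof:* See Appendix A. □

*Remark 1:* Theorem 2 of [7] is the inequality

$$E(k+1)\le\lambda E(k) \tag{13}$$

in case 1). It follows by dropping the first term of (12). The convergence of $x(k)$ in case 2) is classical, but here it needs no separate theory.

*Remark 2:* Identity (10) is an instance of the Pythagorean theorem. If $P$ is the orthogonal projector onto $\{(H^{1/2}\xi,A\xi):\xi\in\mathbb R^n\}$, then

$$(H^{1/2}\Delta x^+,\Delta v^+)=P(0,\Delta z)+(I-P)(0,\Delta u).$$

The two summands are orthogonal, and their squared lengths are the two terms on the right of (10). Discarding the first component generally destroys this orthogonality, which produces the cross term that is estimated in [7].

### B. Optimal Fixed Penalty Parameter

Suppose that $L$ has full row rank. Let $d_1\ge\dots\ge d_l>0$ be the eigenvalues of $W=LH^{-1}L^T$, and let $\kappa=d_1/d_l$. The following is [7, Th. 3], together with the optimal value stated in [7, Remark 9].

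**Theorem 2:** Let $L$ have full row rank, and let $\rho_i=\rho$ for all $i$. The unique minimizer of $\lambda$ over $\rho>0$ and the minimum value are

$$\rho^*=\frac1{\sqrt{d_1d_l}},\qquad \lambda^*=\frac{\sqrt\kappa}{1+\sqrt\kappa}. \tag{14}$$

*Proof:* See Appendix B. □

The next observation is not needed for either theorem. It identifies exactly what $\rho^*$ minimizes.

**Proposition 3:** For every problem satisfying the standing assumptions and all positive penalties, $\lambda$ is the smallest constant for which (11) holds for all pairs of states.

*Proof:* By (7) and (8), $v^+=Rz+(I-R)u+e$ for a constant vector $e$. At $z=u=-e$, the point $v^+=0$ is interior to $Z$. Hence $z^+=v^+$ and $u^+=0$ for all nearby states, and for such states the left sides of (10) and (11) agree.

Taking $\Delta u=0$ and $\Delta z$ a small eigenvector of $R$ for $\bar\lambda$ gives the ratio $\bar\lambda$. Taking $\Delta z=0$ and $\Delta u$ a small eigenvector for $\underline\lambda$ gives the ratio $1-\underline\lambda$. □

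### C. Connection to Earlier Works

Lemma 1, which is the firm nonexpansiveness of $\Pi$, is common to [7], [9], and this article. The three proofs differ in how they handle the linear relation $\Delta v^+=R\Delta z+(I-R)\Delta u$.

In [7], the right side of (10) already appears, as an upper bound on $\|\Delta v^+\|^2$; see (124) there. To reach it, one proves $R\prec I$ by Schur complements, deduces $R-R^2\succ0$, expands $\|\Delta v^+\|^2$, and applies a weighted Young inequality. Proposition 1 shows that the quantity lost in this process is exactly $\|\Delta x^+\|_H^2$. Keeping it removes both the spectral preparation and the Young inequality.

In [9, Th. 4.2], the linear relation is diagonalized. In our notation, its squared singular values are $r^2+(1-r)^2$, where $r$ runs over the eigenvalues of $R$. To deduce (13) for the QCQP, one must also show that $0\le r\le1$ and compare this expression with $\max\{r,1-r\}$. Proposition 2 uses none of these steps. The spectral route does give a better constant for $E$ alone, namely $\lambda^2+(1-\lambda)^2\le\lambda$, without the term in $x$.

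The analysis in [5] passes through Douglas–Rachford splitting on the dual problem. For $L$ of full row rank, it contracts the distance from $v(k)$ to its limit by the factor $\lambda$, which is asymptotically better than $\sqrt\lambda$. However, converting this estimate to $E$ by comparing the norms gives the factor $2\lambda^2\ge\lambda$, so it does not directly yield (13).

Retaining a strong convexity term in $x$ is a familiar device in ADMM estimates; see, e.g., [3]. Our contribution is the exact form (10) and the proof that it gives. We do not claim a new asymptotic rate. The formula (14), and the relation between the spectra of $R$ and $W$ behind it, go back to [4] for quadratic programs.

## IV. Self-Adaptive Penalty Parameter: The Case $m=1$

The remaining theorem of [7] concerns a single constraint and is independent of Section III. Write $Q=Q_1$ and $b=b_1$. For $\gamma\ge0$, put

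$$\hat x(\gamma)=-(H+\gamma Q)^{-1}(f+\gamma Qb).$$

The adaptive rule of [7] is

$$x(k+1)=\hat x(\gamma(k)),\qquad \gamma(k+1)=\gamma(k)\,\|L(x(k+1)+b)\|. \tag{15}$$

**Theorem 3:** Under the standing assumptions, let $m=1$ and $\gamma(0)>0$. In (15), $\gamma(k)$ converges monotonically to a KKT multiplier, and $x(k)\to x^*$.

*Proof:* See Appendix C. □

*Remark 3:* This combines Theorem 1 and Proposition 5 of [7]. The idea of using an increasing update map comes from [7, App. B]. We read this property from the secular function familiar in trust-region methods [6], which avoids derivatives and the dual function. We make no claim about the adaptive rule for $m\ge2$.

## V. Numerical Example

Take $n=2$, $m=1$, $H=I$, $f=b_1=0$, and $L=\operatorname{diag}(3,1)$. Then $x^*=z^*=u^*=0$ and $W=\operatorname{diag}(9,1)$. Theorem 2 gives $\rho^*=1/3$, for which $R=\operatorname{diag}(3/4,1/4)$ and $\lambda=3/4$.

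From $z(0)=[1/2\ \ 0]^T$ and $u(0)=0$, one step gives

$$x(1)=[\sqrt3/8\ \ 0]^T,\qquad z(1)=[3/8\ \ 0]^T,\qquad u(1)=0.$$

Therefore

$$\|x(1)-x^*\|_H^2+E(1)=\frac3{64}+\frac9{64}=\frac34\cdot\frac14=\lambda E(0).$$

Here (13) is strict, and the term in $x$ accounts for the entire gap.

## VI. Conclusion

For strictly convex, strictly feasible QCQPs of the form (1), (2), the ADMM estimate of [7] follows from one quadratic identity and the sign of one inner product. The same argument bounds the error in the decision variable and shows that $\lambda<1$ exactly when $L$ has full row rank. We also gave short proofs for the optimal common penalty under that rank condition and for the adaptive rule with one constraint.

## Appendix

### A. Proof of Theorem 1

By Lemma 2, inequality (12) is (11) for the states $(z(k),u(k))$ and $(z^*,u^*)$.

To locate $\lambda$, take $\Delta z=0$ in (10):

$$\Delta u^T(I-R)\Delta u=\|\Delta x^+\|_H^2+\|A\Delta x^++\Delta u\|^2.$$

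The right side vanishes only if $\Delta x^+=0$ and $\Delta u=0$. Thus $\bar\lambda<1$. By (5), $\underline\lambda\ge0$, with strict inequality exactly when $A$, or equivalently $L$, has full row rank.

In that case $0<\lambda<1$. Then (12) gives the stated convergence from every initial state, which also excludes a second fixed point. Otherwise $\lambda=1$, and summing (12) over $k$ gives 2). □

### B. Proof of Theorem 2

Here $A=\sqrt\rho L$, so $AH^{-1}H_q=(I+\rho W)A$. Multiplying on the right by $H_q^{-1}A^T$ gives $\rho W=(I+\rho W)R$. Hence the eigenvalues of $R$ are $\rho d_j/(1+\rho d_j)$, and

$$\frac1{1-\lambda}=\max\left\{\frac1{1-\bar\lambda},\ \frac1{\underline\lambda}\right\}=1+\max\left\{\rho d_1,\ \frac1{\rho d_l}\right\}.$$

The last two numbers have product $\kappa$. Their maximum is thus at least $\sqrt\kappa$, with equality exactly when they coincide. This gives (14). □

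### C. Proof of Theorem 3

Let $w=L(\hat x(\gamma)+b)$, so that $H\hat x(\gamma)+f+\gamma L^Tw=0$. Multiplication by $LH^{-1}$ gives $(I+\gamma W)w=g$, where $g=L(b-H^{-1}f)$. Since $m=1$, the matrix $L$ has full row rank and $W\succ0$.

Put $\psi(\gamma)=\|w\|$ and $h(\gamma)=\gamma\psi(\gamma)$, so that $\gamma(k+1)=h(\gamma(k))$. In an orthonormal eigenbasis of $W$,

$$\psi(\gamma)^2=\sum_{j=1}^l\frac{g_j^2}{(1+\gamma d_j)^2},\qquad h(\gamma)^2=\sum_{j=1}^lg_j^2\left(\frac{\gamma}{1+\gamma d_j}\right)^2.$$

Thus $h$ is continuous and nondecreasing, and $\psi$ either vanishes identically or decreases strictly to zero.

Let $\gamma^*$ be the least $\gamma\ge0$ with $\psi(\gamma)\le1$. Then $\gamma^*=0$ or $\psi(\gamma^*)=1$. It follows that $h(\gamma^*)=\gamma^*$, and that $\hat x(\gamma^*)$ is feasible and satisfies the KKT conditions with multiplier $\gamma^*$. Hence $\hat x(\gamma^*)=x^*$. Moreover,

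$$\gamma<h(\gamma)\le\gamma^*\ \text{ if }0<\gamma<\gamma^*,\qquad \gamma^*\le h(\gamma)<\gamma\ \text{ if }\gamma>\gamma^*.$$

So $\gamma(k)$ is monotone and stays in the closed interval between $\gamma(0)$ and $\gamma^*$. Its limit is a fixed point of $h$, and $\gamma^*$ is the only one in that interval. By continuity of $\hat x$, we get $x(k)\to x^*$. □

## References

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, pp. 1–122, 2011.

[2] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge, U.K.: Cambridge Univ. Press, 2004.

[3] W. Deng and W. Yin, "On the global and linear convergence of the generalized alternating direction method of multipliers," *J. Sci. Comput.*, vol. 66, no. 3, pp. 889–916, 2016.

[4] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson, "Optimal parameter selection for the alternating direction method of multipliers (ADMM): Quadratic problems," *IEEE Trans. Autom. Control*, vol. 60, no. 3, pp. 644–658, 2015.

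[5] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, no. 2, pp. 532–544, 2017.

[6] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, no. 3, pp. 553–572, 1983.

[7] H.-N. Nguyen, "Optimal parameter selection for ADMM: Quadratically constrained quadratic program," *IEEE Trans. Autom. Control*, pp. 6751–6766, 2025, doi: 10.1109/TAC.2025.3566632.

[8] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, "A general analysis of the convergence of ADMM," in *Proc. 32nd Int. Conf. Mach. Learn.*, 2015.

[9] A. Zaupa and M. Johansson, "Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation," 2026, *arXiv:2612.18827*.
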